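# Sharp Test Error of DP-SGD on Long-Tailed Data and a Matching Lower Bound for All Private Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can classify atypical data by memorizing class-specific noise patterns, and differential privacy limits this memorization. Zhang et al. (2026) studied the conflict for two-layer ReLU CNNs trained by DP-SGD and gave upper bounds on the test error. Their long-tail bound allows too little injected noise for a meaningful privacy guarantee. For Gaussian noise patches, we determine the test error in the private regime up to constants in the exponent, both on a whole class and on its long tail. After $T$ iterations our exponents exceed theirs by a factor of order at least $T$, and they do not involve the ambient dimension. We then prove that the long-tail exponent is optimal among all private learners. When classes differ only through random noise subspaces of rank $p$, one sample per class suffices without privacy. At a constant privacy level, every learner needs order $p/L^2$ samples to classify the tail at depth $L\ge1$, and order $p$ samples to do appreciably better than guessing on typical data.

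## 1 Introduction

Memorization helps overparameterized models predict rare and atypical samples (Feldman, 2020). It also exposes the training data, which motivates differential privacy (DP) (Dwork et al., 2006) and DP-SGD (Abadi et al., 2016). Experiments show that the resulting loss of accuracy falls unevenly across subpopulations (Bagdasaryan et al., 2019).

Zhang et al. (2026) examined this effect in the class-dependent noise model of Xu & Chen (2025). Their main result, Theorem 3 of that paper, describes two ways to generalize. The network can learn a class signal, or it can classify long-tailed points through memorized noise. Three questions remain. Does the second mechanism work at a meaningful privacy level? Are the upper bounds tight? Is the loss caused by DP-SGD or by privacy itself?

Our contributions answer these questions.

- **Matching Upper and Lower Bounds for DP-SGD.** One explicit quantity governs the error on all data and on long-tailed data (Theorem 2). The exponents gain a factor $T$, and the long-tail bound holds at a constant privacy level. We prove that the private model does not saturate on the training samples of the class, which was previously assumed.
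- **Optimality among All Private Learners.** When only the noise patterns carry the label, no private algorithm improves on the long-tail exponent of DP-SGD by more than a constant factor (Theorem 3).
- **A Coupling for Private Outputs.** Given the output of a private algorithm, a correlated Gaussian dataset is close to another one that is independent of that output (Lemma 8). The distance does not depend on the dimension.

## 2 Related Work

**Theoretical Studies of Memorization.** We use the signal-noise decomposition of Cao et al. (2022) and Kou et al. (2023). Xu & Chen (2025) introduced class-dependent noise and tails defined by a trained filter. Our Theorem 1 adapts the argument of the last two papers that active neurons stay active. Brown et al. (2021) and Feldman et al. (2025) prove that certain cluster problems require memorization, with consequences for privacy. A recent preprint (arXiv:2612.46744) also derives privacy lower bounds from data processing inequalities; we have not compared its bounds with ours.

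**Theory on Differentially Private Learning.** Ding et al. (2025), Shi et al. (2025) and Xu & Chen (2026) analyze private feature learning with noise that does not depend on the class. The last paper also bounds the expected cross-entropy loss from below. Singhal & Steinke (2021) privately recover a $p$-dimensional subspace from $O(p+\log(1/\delta_{DP})/\epsilon)$ points. Our lower bound concerns the easier task of classification and gives the error exponent.

**Transportation Inequalities.** Lemma 8 combines the inequality of Talagrand (1996) with the Gibbs sampler argument of Marton (2004). We use a logarithmic cost to accommodate approximate DP. Lemma 9 uses an increment bound of Schechtman (2006) and the information bound of Russo & Zou (2016).

## 3 Problem Setup

**Notations.** The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\bar\Phi$ is the standard normal upper tail. Fix the number of classes $K\ge2$ and a constant $\kappa\ge16$. The constants $c,c_2,c_3$ and those in $\lesssim,\asymp,O(\cdot)$ are positive and depend only on $K,\kappa$. The constant $c_1$ is chosen last and is sufficiently large.

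**Definition 1 (Data generation model).** Let $u_1,\dots,u_K\in\mathbb R^d$ be orthogonal, possibly zero, and let $A_j\in\mathbb R^{d\times d}$ satisfy $u_k^\top A_j=0$ for all $j,k$. A sample $x\sim\mathcal D_k$ has two patches in random order: $u_k$ and $\xi=A_k\zeta$, where $\zeta\sim\mathcal N(0,I)$.

The training set $\mathcal S$ has $n$ independent samples $(x_i,y_i)$, and we condition on their labels. Let $\mathcal S_k$ index class $k$, and put $n_k=|\mathcal S_k|\ge1$ and $\pi_k=n_k/n$.

**Two-layer CNN.** With $\sigma(z)=\max\{z,0\}$ and $\sigma'(0)=0$, the outputs are
$$F_k(W,x)=\frac1m\sum_{r=1}^m\sum_{l=1}^2\sigma(\langle w_{k,r},x^{(l)}\rangle).$$

**Loss function.** Training uses $\mathcal L(W,x,y)=-\log\operatorname{logit}_y(W,x)$, where $\operatorname{logit}$ is the softmax of $F$. For a distribution $\mathcal P$ on class $k$, the test error $\mathcal L_{\mathcal P}$ is the probability of misclassification. Ties may be broken arbitrarily.

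**Definition 2 (Privacy).** Let $\mathcal S,\mathcal S'$ range over datasets differing in one sample. A learner $\mathcal M$ is $(\epsilon,\delta_{DP})$-DP if $\mathbb P[\mathcal M(\mathcal S)\in\mathcal E]\le e^\epsilon\mathbb P[\mathcal M(\mathcal S')\in\mathcal E]+\delta_{DP}$ for all events $\mathcal E$. We call it *$\mu$-private* if $\mathrm{KL}(\mathcal M(\mathcal S)\|\mathcal M(\mathcal S'))\le\mu^2/2$.

**DP-SGD training algorithm.** The entries of $W^{(0)}$ are independent $\mathcal N(0,\sigma_0^2)$ variables, with $\sigma_0>0$. The update is
$$W^{(t+1)}=W^{(t)}-\frac\eta B\sum_{i\in\mathcal S^{(t)}}\operatorname{clip}_C\big(\nabla\mathcal L(W^{(t)},x_i,y_i)\big)+\eta\,\mathbf n^{(t)}.$$
Here $\operatorname{clip}_C(z)=z/\max\{1,\|z\|_F/C\}$. The batches are independent uniform subsets of size $B$, and the $\mathbf n^{(t)}\sim\mathcal N(0,\sigma_n^2I)$ are independent. With
$$\mu=\frac{2C\sqrt T}{B\sigma_n},$$
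the $T$ iterations satisfy $\mu$-Gaussian DP (Dong et al., 2022), and hence are $\mu$-private. The noise calibration in Zhang et al. (2026) corresponds to $\mu\asymp\epsilon/\sqrt{\log(1/\delta_{DP})}$.

## 4 Main Results

Fix a class $k$ and $\delta\in(0,0.1]$. Put $\ell=\log(nmT/\delta)$, $R=\|u_k\|+\|A_k\|_F$, and
$$a=\max_j\|A_j\|_F,\qquad \phi=\max_j\|A_j^\top A_j\|_F,\qquad \lambda=\max_j\|A_j\|^2,\qquad \omega=\frac{\sqrt n\,\phi+n\lambda}{a^2}.$$

**Condition 1.**

(a) The noise patches have comparable size and weak correlation: $\|A_j\|_F\ge a/\kappa$ for all $j$, and $c_1(1+\mu)\omega\le1$.

(b) The class, network and batch are large enough: $n_k\ge c_1(\ell+\sqrt\ell/\mu)$, $m\ge c_1(\ell+n\mu^2\omega^2)$ and $B\ge n/\kappa$.

(c) For the upper bounds, $C\sqrt m\le\kappa R$, $\sigma_0\le\eta\sigma_n\sqrt T$, and
$$T\le\frac{\kappa n\sqrt m}{\eta CH},\qquad H=\frac{n_k\|u_k\|^2}R+R\Big(1+\sqrt n\,\omega+\frac{\sqrt\ell}\mu\Big).$$

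(d) For long-tailed data, $\|A_k^\top A_k\|_F\ge\phi/\kappa$, $c_1\sqrt n\lambda\le\pi_k\phi$ and $c_1\mu\omega\le\sqrt{\pi_k}$.

Suppose the classes are balanced and each $A_j$ has $p$ nonzero singular values of order one. Then (a) and (d) ask that $p$ exceed a constant multiple of $n(1+\mu^2)$, whereas Zhang et al. require $p\gtrsim n^2$. For any $T$, the last inequality in (c) holds once $\eta$ is small enough.

**Definition 3 ($L$-long-tailed data).** Let $w^\circ$ be a reference filter with $A_k^\top w^\circ\ne0$, computed from $\mathcal S$ and randomness independent of the private learner. The distribution $\mathcal T_k$ is $\mathcal D_k$ conditioned on
$$\langle w^\circ,\xi\rangle\ge L\|A_k^\top w^\circ\|.$$
We call $w^\circ$ *memorizing* if, after a positive rescaling,
$$A_k^\top w^\circ=A_k^\top\sum_{i\in\mathcal S_k}\beta_i\xi_i+e,\qquad \beta_i\in[0,1],\quad\sum_i\beta_i\ge\frac{n_k}\kappa,\quad\|e\|\le\frac{\sqrt n\,\pi_k\phi}{c_1}.$$

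The class sum $\sum_{i\in\mathcal S_k}\xi_i$ is memorizing. Zhang et al. use a filter from clean training, and our first theorem covers that choice.

**Theorem 1 (Noise pattern memorization).** Let $w^\circ$ be a fixed class-$k$ filter after $T_\circ$ steps of full-batch gradient descent without clipping or noise, with step size $\eta_\circ$ and initialization scale $\sigma_\circ>0$. Assume Condition 1(a), (b), (d) and
$$\omega\sqrt{\log(2T_\circ)}+\frac1{T_\circ}+\frac{\sigma_\circ am\sqrt n}{\eta_\circ T_\circ\phi}\le\frac{\pi_k}{c_1^2}.$$
With probability at least $1-\delta/4$, the filter is memorizing provided that $1-\operatorname{logit}_k\ge4/\kappa$ on $\mathcal S_k$ throughout the clean run. On the same event, this proviso holds if $\sigma_\circ R\sqrt\ell+\eta_\circ T_\circ R^2/m\le1/c_1$.

The test error is governed by
$$\Gamma_k(L)=\mu\,\frac{n_k\|u_k\|^2+L\sqrt{n_k}\,\|A_k^\top A_k\|_F}{(\|u_k\|+\|A_k\|_F)\,\|A_k\|_F}.$$

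**Theorem 2 (Test error).** Assume Condition 1(a)–(c).

1. **(For all data)** If $\Gamma_k(0)\ge c_1\sqrt{\log(1/\delta)}$, then with probability at least $1-\delta$,
$$\mathcal L_{\mathcal D_k}(W^{(T)})\le\exp\big(-c_2\Gamma_k(0)^2\big).$$
2. **(For long-tailed data)** Assume also (d) and $0\le L\le a/\sqrt\lambda$, and let $w^\circ$ be memorizing with probability at least $1-\delta/2$. If $\Gamma_k(L)\ge c_1\sqrt{\log(1/\delta)}$, then with probability at least $1-\delta$,
$$\mathcal L_{\mathcal T_k}(W^{(T)})\le\exp\big(-c_2\Gamma_k(L)^2\big).$$
3. **(Matching lower bounds)** In either setting, drop (c) and the threshold on $\Gamma_k$. With probability at least $1/3$, the corresponding error is at least $\exp\big(-c_3(1+\Gamma_k^2)\big)$.

**Remark 1 (Compared with prior work).** In terms of the clipping factor $\Lambda_k=C/R$,
$$\Gamma_k(L)^2\asymp T\left(\frac{n_k\Lambda_k\|u_k\|^2+L\sqrt{n_k}\Lambda_k\|A_k^\top A_k\|_F}{n\sigma_n\|A_k\|_F}\right)^2.$$
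Each exponent of Zhang et al. lacks the factor $T$ and keeps only one term of this numerator. Each also subtracts a noise term and has a larger denominator.

Their long-tail statement assumes $\sqrt{n_k}\Lambda_k\|A_k^\top A_k\|_F\gtrsim n\sigma_n\sqrt d\,\|A_k\|$. The left side is at most $\sqrt{n_k}\,C\|A_k\|$, and their conditions force $d\ge n^2$. That statement therefore needs $\mu\gtrsim\sqrt{Tn}$. Theorem 2 permits $\mu\le1$.

**Remark 2 (Scope).** We treat Gaussian patches, while Zhang et al. state their result for sub-Gaussian ones. We do not cover the nearly non-private range $\mu\omega\gg1$. Our conditions on initialization and on uneven spectra also differ from theirs. Theorem 2 thus does not contain every case of their statement.

**Remark 3 (Impact on long-tailed data).** Zhang et al. infer from their upper bounds that $\mathcal L_{\mathcal D_k}\le\mathcal L_{\mathcal T_k}$ and that a larger $L$ stops helping under privacy. Neither holds in general. If $u_k=0$ and $\Gamma_k(L)$ is large, then with probability at least $1/3-\delta$ the tail error is exponentially small while the class error is constant. For $u_k=0$ and bounded $L$, however, Statement 3 proves that the tail error is constant with probability at least $1/3$.

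We now allow arbitrary learners. To isolate memorization, consider the *random subspace model*: every $u_j=0$, and the $A_j\in\mathbb R^{d\times p}$ have independent $\mathcal N(0,1/d)$ entries. Padding with zero columns gives an instance of Definition 1.

**Theorem 3 (All private learners).** In the random subspace model, let $\mu>0$, $p\ge c_1n(1+\mu^2)$ and $d\ge p^8$. Suppose a learner outputs an arbitrary classifier $\theta$ and is either $\mu$-private, or $(\mu,\delta_{DP})$-DP with
$$\delta_{DP}\log\Big(2+\frac d{\mu^2\delta_{DP}}\Big)\le\frac1{c_1n}.$$
Expectations below include the matrices $A_j$.

1. **(For all data)** $\displaystyle\frac1K\sum_k\mathbb E\,\mathcal L_{\mathcal D_k}(\theta)\ge1-\frac1K-0.02$.
2. **(For long-tailed data)** Let $0\le L\le\sqrt p$. Write the reference filter of each class as $w^\circ=\sum_{i\in\mathcal S_k}\beta_i\xi_i+w'$, with $w'$ orthogonal to these patches. Assume $\|w'\|<p\|\sum_i\beta_i\xi_i\|$ with probability at least $0.99$. Put $\chi=0$ if the coefficients $\beta$ are deterministic and $\chi=1$ otherwise. Then for every class except at most one,
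$$\mathbb E\,\mathcal L_{\mathcal T_k}(\theta)\ge\exp\Big(-c_3\Big[1+(\mu^2+\chi)\frac{n_kL^2}p\Big]\Big).$$

**Remark 4 (Privacy-utility trade-off).** In this model $\Gamma_k(L)^2\asymp\mu^2n_kL^2/p$, except with probability $O(e^{-cd})$. So the exponent of DP-SGD is optimal for the class-sum tail, and for all memorizing filters allowed in Theorem 3 when $\mu\gtrsim1$. These include the clean filter of Theorem 1 when $\delta$ is small and $\sigma_\circ\sqrt d\le\eta_\circ T_\circ/(nm)$. After rescaling, that filter has norm $O(\sqrt{np})$ and a projection of length $\Omega(\sqrt{n_kp})$ on the class patches.

The bounds also match in expectation. Take balanced classes, the class-sum tail, $\mu\le1$, $L\le\sqrt p/2$, and $n$ and $p/n$ sufficiently large. For large $\Gamma_k$, apply Theorem 2 with $m=n$, $T\le n$ and $\log(1/\delta)$ a small multiple of $\Gamma_k^2$. For bounded $\Gamma_k$, guess at random. The best worst-class expected tail error of a $\mu$-private learner is therefore
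$$\exp\big(-\Theta(1+\mu^2nL^2/p)\big).$$

Without privacy, one stored patch per class gives vanishing error on $\mathcal D_k$: choose the largest absolute inner product with the test patch. These products have order $\sqrt p$ within a class and $p/\sqrt d$ across classes. For approximate DP, the restriction $n\lesssim p$ cannot be removed, by the result of Singhal & Steinke (2021).

## 5 Conclusion

We determined the error exponent of DP-SGD in the private regime, on whole classes and on their long tails. Memorized noise remains useful under privacy, but only at depth $L\gtrsim\sqrt{p/n_k}/\mu$ when there is no signal. In the random subspace model no other private learner lowers this threshold. Exact constants and non-Gaussian tails remain open.

## Appendix A: Key Lemmas

In Appendices A–C, write $A=A_k$ and $u=u_k$. An event is *likely* if it fails with probability at most $\delta/20$. Theorem 1 uses at most five such events, and Theorem 2 at most ten. We often use $\phi\le a\sqrt\lambda$ and $n\lambda\le a^2/c_1$.

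**Lemma 1 (Standard facts; Vershynin, 2018; Ledoux, 2001).** Let $g$ be a standard Gaussian vector.

1. If $f$ is 1-Lipschitz, then $f(g)-\mathbb Ef(g)$ is sub-Gaussian with variance proxy 1.
2. With probability $1-2e^{-t}$, $|g^\top Mg-\operatorname{Tr}M|\lesssim\sqrt t\|M\|_F+t\|M\|$.
3. For $d\ge p$, the singular values of a standard Gaussian $d\times p$ matrix lie within $\sqrt p+t$ of $\sqrt d$ with probability $1-2e^{-t^2/2}$.
4. Let $P$ be a standard Gaussian law conditioned on a convex set. If $P(\mathcal E)\ge1/2$, then $P(\operatorname{dist}(\cdot,\mathcal E)>t)\le2e^{-t^2/4}$.
5. For $x,t\ge0$, $\bar\Phi(x+t)\le e^{-t^2/2}\bar\Phi(x)$ and $-(\log\bar\Phi)'(x)\le1+x$.

Put $v=A^\top w^\circ/\|A^\top w^\circ\|$. Under $\mathcal T_k$ we have $\zeta=\tau v+\zeta'$. Here $\tau$ is a standard normal conditioned on $\tau\ge L$, and $\zeta'$ is an independent standard Gaussian on $v^\perp$. For $\mathcal D_k$, set $L=\tau=0$ and $v=0$. In both cases $\bar\zeta=\zeta-Lv$ satisfies, by Lemma 1(1) and (5),
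$$\mathbb E\|M\bar\zeta\|\le3\|M\|_F,\qquad\mathbb P\big[\|M\bar\zeta\|>(1+2t)\|M\|_F\big]\le3e^{-t^2/2}.\tag{1}$$

**Lemma 2.** Let $\Xi=[\xi_1,\dots,\xi_n]$, and let $E$ be the off-diagonal part of $\Xi^\top\Xi$. It is likely that
$$\|\xi_i\|\asymp a,\qquad\|\Xi\|\lesssim a,\qquad\|E\|\lesssim\omega a^2,\qquad\|A^\top\Xi\|\lesssim\phi+\sqrt n\lambda,$$
$$\big\|\Xi^\top AA^\top\Xi-\operatorname{diag}(\|A^\top A_{y_i}\|_F^2)\big\|\lesssim\sqrt n\lambda\phi+n\lambda^2.$$

*Proof.* For a unit vector $z$, the vector $\Xi z$ is Gaussian with covariance $\Sigma=\sum_iz_i^2A_{y_i}A_{y_i}^\top$. Thus $\|\Sigma\|_F\le\phi$ and $\|\Sigma\|\le\lambda$. For $M\succeq0$, apply Lemma 1(2) to $\Sigma^{1/2}M\Sigma^{1/2}\preceq\|M\|\Sigma$ with $t=4n$. A union bound over a $1/4$-net of size $9^n$ gives
$$\|\Xi^\top M\Xi-\mathbb E\,\Xi^\top M\Xi\|\lesssim\|M\|(\sqrt n\phi+n\lambda).$$
Take $M=I$ and $M=AA^\top$, and use Condition 1(a) and $\|A^\top A_j\|_F\le\phi$. ∎

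We condition on a training set satisfying Lemma 2.

**Lemma 3.** Fix $I\subseteq[n]$. With probability $1-2e^{-c|I|}$, at least $0.4|I|$ indices $i\in I$ satisfy $\langle g,\xi_i\rangle>0.1\|\xi_i\|$.

*Proof.* Let $\psi$ equal 0 below $0.1$ and 1 above $0.2$, and be linear in between. The sum $\sum_{i\in I}\psi(\langle g,\xi_i\rangle/\|\xi_i\|)$ has mean at least $\bar\Phi(0.2)|I|>0.42|I|$. It is $O(\sqrt{|I|})$-Lipschitz by Lemma 2. Apply Lemma 1(1). ∎

## Appendix B: Training Dynamics Analysis

### B.1 Network Gradient

View $W$ as a $Km\times d$ matrix. The gradient is
$$\nabla_{w_{j,r}}\mathcal L(W,x,y)=-\frac1m(\mathbb I\{y=j\}-\operatorname{logit}_j)\sum_{l=1}^2\sigma'(\langle w_{j,r},x^{(l)}\rangle)x^{(l)}.\tag{2}$$
Write $W^{(t)}=N^t+D^t$, where $N^t=W^{(0)}+\eta\sum_{t'<t}\mathbf n^{(t')}$. The entries of $N^t$ are independent centered Gaussians of variance $s_t^2=\sigma_0^2+t\eta^2\sigma_n^2$. We omit the time index when $t=T$. By the definition of $\mu$, we have $\eta tC/B\le\mu s_t/2$. Under (c), also $\mu s\asymp\eta TC/n$.

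By (2), $D^t$ equals $\rho^t\Xi^\top$ plus a matrix whose rows lie in the span of the signals. The entry $\rho^t_{(j,r),i}$ is nonnegative if $y_i=j$ and nonpositive otherwise. The two patches of a sample are orthogonal, so clipping bounds each column:
$$\|\rho^t_{\cdot,i}\|\le\frac{\eta tC}{B\|\xi_i\|}\lesssim\frac{\mu s_t}a.\tag{3}$$
Lemma 2 now gives
$$\|\rho^tE\|_F\lesssim\sqrt n\mu\omega s_ta,\qquad\|D^t\xi_i\|\lesssim\mu sa(1+\sqrt n\omega),\qquad\|DA\|_F\lesssim\mu\omega sa\le\frac{sa}{c_1}.\tag{4}$$

For $i\in\mathcal S_k$, call the pair $(r,i)$ *active* at time $t$ if $(W^{(t)}\xi_i)_{k,r}>0$, and *favored* if $(N^t\xi_i)_{k,r}>0.1s_t\|\xi_i\|$. Since $\rho^t_{(k,r),i}\ge0$,
$$(W^{(t)}\xi_i)_{k,r}\ge(N^t\xi_i)_{k,r}+(\rho^tE)_{(k,r),i}.$$
The first bound in (4) therefore shows that, at every time,
$$\#\{\text{favored pairs that are not active}\}\lesssim n\mu^2\omega^2.\tag{5}$$

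For $j\ne k$ and $z\in\mathbb R^{Km}$, define $f_j(z)=\frac1m\sum_r[\sigma(z_{k,r})-\sigma(z_{j,r})]$. This function is $\sqrt{2/m}$-Lipschitz, and on class $k$ we have $F_k-F_j=f_j(Wu)+f_j(W\xi)$.

### B.2 Bounds on the Clipping Multiplier

For $i\in\mathcal S_k$, let $\alpha_i^t$ be $1-\operatorname{logit}_k(W^{(t)},x_i)$ times the clipping multiplier $\min\{1,C/\|\nabla\mathcal L\|_F\}$.

**Lemma 4.** Under (a) and (b), it is likely that $\|D^tu\|\lesssim\mu sn_k\|u\|^2/R$ for all $t\le T$.

*Proof.* By Hoeffding's inequality, it is likely that each $i\in\mathcal S_k$ has at least $0.4m$ favored neurons at each time. By (5) and (b), at least $0.3m$ are active. Then (2) gives $\|\nabla\mathcal L\|_F\gtrsim(1-\operatorname{logit}_k)a/\sqrt m$, so $\alpha_i^t\lesssim C\sqrt m/a$.

The clipped gradient applied to $u$ therefore has norm at most
$$\min\{C\|u\|,\ \sqrt{2/m}\,\alpha_i^t\|u\|^2\}\lesssim C\|u\|^2/R.$$
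Samples of other classes contribute zero. Sum over samples and times. ∎

**Lemma 5.** Under (a)–(c), on the event of Lemma 4 and one more likely event, $\alpha_i^t\gtrsim C\sqrt m/R$ for all $i\in\mathcal S_k$ and $t<T$.

*Proof.* Fix $j\ne k$. The variable $f_j(N^tu)+f_j(N^t\xi_i)$ is centered. By Lemma 1(1), it is likely to be $O(sR\sqrt{\ell/m})$ for all $i,t$. Lemma 4, (4) and (c) give
$$F_k(W^{(t)},x_i)-F_j(W^{(t)},x_i)\lesssim\mu sH/\sqrt m\lesssim1.$$
Hence $1-\operatorname{logit}_k\gtrsim1$. By (2), $\|\nabla\mathcal L\|_F\lesssim(1-\operatorname{logit}_k)R/\sqrt m$. Thus $\alpha_i^t\gtrsim\min\{1,C\sqrt m/R\}\gtrsim C\sqrt m/R$. ∎

Put $b=\mu s/(\sqrt mR)$. When $i\in\mathcal S_k$ is in the batch, each of its patches that activates $w_{k,r}$ is added to that filter with coefficient
$$\frac{\eta\alpha_i^t}{Bm}\gtrsim\frac bT.\tag{6}$$

### B.3 Growth along the Signal and the Tail

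**Lemma 6.** Under (a)–(c), on likely events, every $j\ne k$ satisfies
$$f_j(Wu)\ge c\,b\,n_k\|u\|^2-O\big(s\|u\|\sqrt{\log(1/\delta)/m}\big).$$

*Proof.* Assume $u\ne0$. By (2), $(D^tu)_{k,r}\ge0\ge(D^tu)_{j,r}$. So $u$ activates $w_{k,r}^{(t)}$ whenever $(N^tu)_{k,r}>0$. By the Chernoff bound, it is likely that every batch contains at least $n_k/(2\kappa)$ samples of class $k$. Then (6) yields
$$f_j(Wu)\ge f_j(Nu)+c\,b\,n_k\|u\|^2\,\frac1m\sum_rX_r,$$
where
$$X_r=\frac1T\sum_{t<T}\mathbb I\{(N^tu)_{k,r}>0,\ (Nu)_{k,r}>0\}.$$
The $X_r\in[0,1]$ are independent. Their means are at least $1/4$, because the two Gaussians in each indicator are positively correlated. Their average is therefore likely to exceed $1/8$. Finally, bound the centered variable $f_j(Nu)$ by Lemma 1(1). ∎

**Lemma 7.** Assume (a), (b), (d), and condition on a memorizing $w^\circ$. Then $DAv=z+z'$, where $z_{j,r}\le0$ for $j\ne k$ and
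$$\|z\|\lesssim\frac{\mu s\sqrt{n_k}\phi}a,\qquad\|z'\|\lesssim\frac{\mu s\sqrt{n_k}\phi}{c_1a}.$$
If (c) also holds, then on likely events $z_{k,r}\gtrsim b\sqrt{n_k}\phi$ for every $r$.

*Proof.* Extend $\beta$ by zero outside $\mathcal S_k$, and note that $\|\beta\|\asymp\sqrt{n_k}$. Lemma 2, (d) and Definition 3 give $\|A^\top w^\circ\|\asymp\sqrt{n_k}\phi$ and
$$\Xi^\top AA^\top w^\circ=\|A^\top A\|_F^2\,\beta+e',$$
where
$$\|e'\|_1\le\sqrt n\|e'\|\lesssim\sqrt n\Big(\frac{\pi_k\phi^2\sqrt{n_k}}{c_1}+\phi\|e\|\Big)\lesssim\frac{n_k\phi^2}{c_1}.$$
Set $z=\|A^\top A\|_F^2\,\rho\beta/\|A^\top w^\circ\|$ and $z'=\rho e'/\|A^\top w^\circ\|$. The signs follow from those of $\rho$, and the norm bounds from (3).

For the last claim, let $I=\{i:\beta_i\ge1/(2\kappa)\}$, so that $|I|\ge n_k/(2\kappa)$. It is likely that every batch contains at least $n_k/(4\kappa^2)$ members of $I$. The batches are independent of the noise. By Lemma 3 and a union bound, it is then likely that for every $r,t$ at least $0.1n_k/\kappa^2$ members of $I\cap\mathcal S^{(t)}$ are favored for $r$. By (5) and (d), only $O(n_k/c_1^2)$ of them are inactive. Summing (6) over time gives $(\rho\beta)_{k,r}\gtrsim bn_k$. ∎

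### B.4 Proof of Theorem 1

Let $w^t$ be the clean filter at time $t$, and put $\alpha=\eta_\circ/(nm)$. Up to signal directions, $w^t=w^0+\alpha\Xi\varrho^t$, where $\varrho^0=0$ and
$$\varrho_i^{t+1}-\varrho_i^t=(\mathbb I\{y_i=k\}-\operatorname{logit}_k)\,\mathbb I\{\langle w^t,\xi_i\rangle>0\}.$$
Consequently,
$$\langle w^t,\xi_i\rangle=\langle w^0,\xi_i\rangle+\alpha\big(\|\xi_i\|^2\varrho_i^t+(E\varrho^t)_i\big).\tag{7}$$

Define $V_i^t=\sum_{t'<t}|(E(\varrho^{t'+1}-\varrho^{t'}))_i|$ and $V_i^*=\max_{1\le t\le T_\circ}V_i^t/t$. Lemma 2 gives $\|V^t\|\lesssim t\sqrt n\omega a^2$. Since $V_i^t$ increases with $t$, summing squares over dyadic times gives
$$\|V^*\|^2\lesssim n\omega^2a^4\log(2T_\circ).$$
So at most $0.1n_k$ indices have $V_i^*>4\|\xi_i\|^2/\kappa$.

By Lemma 3, it is likely that at least $0.4n_k$ members of $\mathcal S_k$ are initially active. Those with $V_i^*\le4\|\xi_i\|^2/\kappa$ remain active and satisfy $\varrho_i^t\ge4t/\kappa$, by induction in (7). Thus the coefficients $\beta_i=\varrho_i^{T_\circ}/T_\circ\in[0,1]$, $i\in\mathcal S_k$, have sum at least $n_k/\kappa$.

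For $i\notin\mathcal S_k$, the coefficient $\varrho_i^t\le0$ changes only at active times. Applying (7) at the last such time gives
$$|\varrho_i^{T_\circ}|\le1+\frac{|\langle w^0,\xi_i\rangle|/\alpha+V_i^{T_\circ}}{\|\xi_i\|^2}.$$
It is likely that $\|\Xi^\top w^0\|\lesssim\sigma_\circ a\sqrt n$ and $\|A^\top w^0\|\lesssim\sigma_\circ a$. After division by $\alpha T_\circ$, the remainder in Definition 3 therefore satisfies
$$\|e\|\lesssim\frac{\sigma_\circ a}{\alpha T_\circ}+\phi\sqrt n\Big(\frac1{T_\circ}+\omega+\frac{\sigma_\circ}{\alpha T_\circ a}\Big)\lesssim\frac{\sqrt n\,\pi_k\phi}{c_1^2},$$
where we used $\phi\sqrt n\le a^2$. Hence $w^\circ$ is memorizing.

For the proviso, the initial preactivations on $\mathcal S_k$ are likely to be $O(\sigma_\circ R\sqrt\ell)$. Each step changes them by $O(\eta_\circ R^2/m)$. Under the stated inequality, $F_k\le1$ throughout. Since all outputs are nonnegative, $1-\operatorname{logit}_k\ge1/(1+\exp(1))\ge4/\kappa$. ∎

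## Appendix C: Test Error Analysis

Condition on $\mathcal S$ and $w^\circ$, which leaves the law of $N$ unchanged. Write $\Gamma=\Gamma_k(L)$ and $\varsigma=sa/\sqrt m$. Then
$$b\,(n_k\|u\|^2+L\sqrt{n_k}\phi)\asymp\varsigma\Gamma,\qquad\frac{\mu L\sqrt{n_k}\phi}{a^2}\lesssim\Gamma.\tag{8}$$
The second relation is immediate if $\|u\|\le a$. Otherwise it follows from $L\phi\le a^2$ and $\Gamma\gtrsim\mu n_k\|u\|/a$.

### C.1 Proof of Statements 1 and 2 in Theorem 2

We show that half of the test points remain correctly classified under every latent perturbation of norm at most $t\asymp\Gamma$. Lemma 1(4) then gives the exponential bound.

Let $\vartheta=cLb\sqrt{n_k}\phi$ be the lower bound on $Lz_{k,r}$ from Lemma 7. For $\mathcal D_k$ take $z=z'=0$ and $\vartheta=0$. Let $\mathbf 1_k$ indicate the class-$k$ coordinates, and set
$$Y_j(x)=f_j(NAx+\vartheta\mathbf 1_k).$$
By symmetry of the Gaussian, $\mathbb E_NY_j(x)\ge\vartheta/2$ for every $x$. Monotonicity and the Lipschitz bound for $f_j$ give
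$$f_j(WA(\zeta+h))\ge Y_j(\zeta+h)-\sqrt{2/m}\,\big(L\|z'\|+\|DA(\bar\zeta+h)\|\big).\tag{9}$$

Consider
$$\Psi(N)=\mathbb E_\zeta\sum_{j\ne k}\sup_{\|h\|\le t}\big|Y_j(\zeta+h)-\mathbb E_NY_j(\zeta+h)\big|.$$
By (1), $\mathbb E\|A\zeta\|\le4a$. The deviation at $h=0$ thus has expectation $O(\varsigma)$.

For fixed $\zeta$, the increment of each neuron is a 1-Lipschitz function of $\langle A^\top N_{j,r},h\rangle$ that vanishes at zero. Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) bound the expected supremum of the centered increments of one class by
$$\frac{4t}m\,\mathbb E\Big\|\sum_r\varepsilon_rA^\top N_{j,r}\Big\|\le4t\varsigma,$$
where the $\varepsilon_r$ are independent signs. Hence $\mathbb E\Psi\lesssim(1+t)\varsigma$.

As a function of $N/s$, $\Psi$ is $O(\varsigma(1+t\sqrt\lambda/a))$-Lipschitz. Since $\lambda\log(1/\delta)\le a^2$, it is likely that
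$$\Psi\lesssim\varsigma\big(t+\sqrt{\log(1/\delta)}\big).$$

Fix a training run in all the likely events. By Markov's inequality and (1), there is a set $\mathcal E$ of test latents with probability at least $1/2$ on which the sum of suprema is at most $4\Psi$ and $\|DA\bar\zeta\|\le12\|DA\|_F$. For $\zeta\in\mathcal E$ and $\|h\|\le t$, combine (4), (8), (9) and Lemmas 6 and 7. At the test point with latent $\zeta+h$, every $j\ne k$ satisfies
$$\frac{F_k-F_j}\varsigma\ge c\Gamma-O\Big(\frac\Gamma{c_1}+t+\Big(1+\frac{\|u\|}a\Big)\sqrt{\log(1/\delta)}\Big).$$
The last term is $O(\Gamma/c_1)$. For $\|u\|\le a$ this is the assumed threshold. For $\|u\|>a$ it follows from $\mu n_k\ge c_1\sqrt\ell$.

Taking $t$ to be a small constant multiple of $\Gamma$ makes all margins positive. By Lemma 1(4), the error is at most $2e^{-t^2/4}\le e^{-c_2\Gamma^2}$. ∎

### C.2 Proof of Statement 3 in Theorem 2

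Fix $j\ne k$ and put $Q=-f_j(Nu)-f_j(NA\zeta)$. Lemma 4, the norm bounds of Lemma 7 and (8) do not use (c). They give
$$F_j-F_k\ge Q-O(\varsigma\Gamma)-\sqrt{2/m}\,\|DA\bar\zeta\|.\tag{10}$$

Using $\sigma(x)=(x+|x|)/2$ on the noise patch, write
$$Q=\langle y,\zeta\rangle+Q',\qquad y=\frac1{2m}A^\top\sum_r(N_{j,r}-N_{k,r}).$$
Let $J$ fix $u$ and negate its orthogonal complement. The map $(N_{k,r},N_{j,r})\mapsto(JN_{j,r},JN_{k,r})$, applied for every $r$, preserves the law of $N$. It fixes $y$ and negates $Q'$.

Thus, whenever $\langle y,\zeta\rangle>x\varsigma$, we have $Q>x\varsigma$ for $N$ or for its image. For any fixed $x$, it follows that with probability at least $1/2$ over $N$,
$$\mathbb P_\zeta[Q>x\varsigma]\ge\tfrac12\mathbb P_\zeta[\langle y,\zeta\rangle>x\varsigma].\tag{11}$$

We have $y\sim\mathcal N(0,s^2A^\top A/(2m))$ and $\lambda\le a^2/c_1$. So, with probability at least $0.95$,
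$$|\langle y,v\rangle|\lesssim s\sqrt{\lambda/m},\qquad\|(I-vv^\top)y\|\gtrsim\varsigma.$$
The event $\tau\le L+2$ has probability at least $1/2$, and on it $|\tau\langle y,v\rangle|\lesssim\varsigma$. The term $\langle y,\zeta'\rangle$ is an independent Gaussian of standard deviation $\Omega(\varsigma)$. Hence, for $x\ge1$, the right side of (11) is at least $e^{-O(x^2)}$.

Take $x$ to be a large constant multiple of $1+\Gamma$, so that the middle term in (10) is at most $x\varsigma/2$. By (1) and (4), the last term exceeds $x\varsigma/2$ with probability at most $3e^{-cc_1^2x^2}$. The error is therefore at least
$$e^{-O(x^2)}-3e^{-cc_1^2x^2}\ge e^{-c_3(1+\Gamma^2)}.$$
This holds with probability at least $1/2-0.05-\delta\ge1/3$. ∎

## Appendix D: Analysis of Arbitrary Private Learners

### D.1 Key Lemmas

Let $\gamma_d$ be the standard Gaussian law. We use Talagrand's inequality $W_2^2(P,\gamma_d)\le2\,\mathrm{KL}(P\|\gamma_d)$, where $W_1,W_2$ denote Wasserstein distances.

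**Lemma 8.** Let $q\le n$, and let $Z_0=[z_1,\dots,z_q]\in\mathbb R^{q\times q}$ have condition number at most 2. Let $G\in\mathbb R^{d\times q}$ be standard Gaussian. Suppose $\theta$ is computed from $(Gz_1,\dots,Gz_q)$ under either privacy assumption of Theorem 3. Then there is a standard Gaussian matrix $G'$, independent of $\theta$, such that $\|G-G'\|_F^2\lesssim q\mu^2$ with probability at least $0.999$.

*Proof.* Let $e_i$ be the normalized $i$th column of $Z_0^{-\top}$. It is orthogonal to $z_l$ for $l\ne i$, and
$$\sum_ie_ie_i^\top\succeq s_{\min}(Z_0)^2\,Z_0^{-\top}Z_0^{-1}\succeq I/4.\tag{12}$$
Put $M=24000q\mu^2$ and $\psi(x)=\log(1+x/M)$.

*One sample.* Condition on $G_{-i}=G(I-e_ie_i^\top)$. Then $g=Ge_i$ is standard Gaussian and affects only sample $i$. We claim that $g$ can be coupled with a vector $g'$, standard Gaussian given $(\theta,G_{-i})$, so that
$$\mathbb E\,\psi(\|g-g'\|^2)\le2\mu^2/M.\tag{13}$$
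For a $\mu$-private learner, convexity of KL bounds the mutual information of $g$ and $\theta$ by $\mu^2/2$. Talagrand's inequality, applied to the posterior of $g$, gives $\mathbb E\|g-g'\|^2\le\mu^2$. This implies (13).

For approximate DP, let $P$ be the law of $(g,\theta)$ and $P_0$ the product of its marginals. Privacy gives $P(\mathcal E)\le e^\mu P_0(\mathcal E)+\delta_{DP}$, and the same with $P,P_0$ exchanged. Clip the density of the absolutely continuous part of $P$ with respect to $P_0$ to $[e^{-\mu},e^\mu]$. The resulting measure is within $2\delta_{DP}$ of $P$ in $L^1$. Normalizing it for each $\theta$ costs at most another $2\delta_{DP}$.

We obtain conditional laws $\tilde P_\theta$ whose average total variation distance from the posterior is at most $2\delta_{DP}$. The log density $h$ of $\tilde P_\theta$ with respect to $\gamma_d$ ranges over an interval of length $2\mu$. By Hoeffding's lemma,
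$$1=\mathbb E_{\tilde P_\theta}e^{-h}\le\exp\big(-\mathrm{KL}(\tilde P_\theta\|\gamma_d)+\mu^2/2\big).$$
So there is a coupling $(g,\tilde g,g')$ with $\mathbb P[g\ne\tilde g]\le2\delta_{DP}$ and $\mathbb E\|\tilde g-g'\|^2\le\mu^2$. Also $\mathbb E\|g-g'\|^2\le4d$. Jensen's inequality on $\{g\ne\tilde g\}$ gives
$$\mathbb E\,\psi(\|g-g'\|^2)\le\frac{\mu^2}M+2\delta_{DP}\log\Big(1+\frac{2d}{M\delta_{DP}}\Big)\le\frac{2\mu^2}M.$$

*All samples.* Consider the couplings in which $G'$ is standard Gaussian and independent of $\theta$, and write $\Delta=G-G'$. Choose one for which $\mathbb E\psi(\|\Delta\|_F^2)$ is within $\mu^2/M$ of its infimum.

Keep $(\theta,G_{-i},G'_{-i})$ and redraw $(Ge_i,G'e_i)$ from the coupling in (13), given $(\theta,G_{-i})$. The result is again an admissible coupling. Its squared distance is $\|\Delta\|_F^2-\|\Delta e_i\|^2+\|g-g'\|^2$. By subadditivity and concavity of $\psi$, its cost is at most
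$$\psi(\|\Delta\|_F^2)-\frac{\|\Delta e_i\|^2}{M+\|\Delta\|_F^2}+\psi(\|g-g'\|^2).$$
Near-optimality and (13) imply
$$\mathbb E\frac{\|\Delta e_i\|^2}{M+\|\Delta\|_F^2}\le\frac{3\mu^2}M.$$
Summing over $i$ and using (12),
$$\mathbb P[\|\Delta\|_F^2\ge M]\le2\,\mathbb E\frac{\|\Delta\|_F^2}{M+\|\Delta\|_F^2}\le\frac{24q\mu^2}M=0.001.\qquad∎$$

**Lemma 9.** Let $G\in\mathbb R^{d\times q}$ be standard Gaussian, and let $\hat z$ be a random unit vector that may depend on $G$. Let $\mathcal J$ be the KL divergence of their joint law from the product of the Gaussian and uniform laws. Then
$$W_1(\operatorname{law}(G\hat z),\gamma_d)\lesssim\min\{\sqrt q,\sqrt{\mathcal J}\}.$$

*Proof.* By Kantorovich duality, it suffices to bound $\mathbb Ef(G\hat z)$ for 1-Lipschitz $f$ with Gaussian mean zero. For every fixed unit $w$, the variable $f(Gw)$ is centered and sub-Gaussian with variance proxy 1. The variational formula for KL gives $\mathbb Ef(G\hat z)\le\sqrt{2\mathcal J}$.

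For unit $w,w'$, the vectors $G(w+w')$ and $G(w-w')$ are independent. Given the first, $f(Gw)-f(Gw')$ is an odd 1-Lipschitz function of the second. It is therefore centered and sub-Gaussian with variance proxy $\|w-w'\|^2$. Dudley's inequality on the sphere gives $\mathbb E\sup_wf(Gw)\lesssim\sqrt q$. ∎

### D.2 Proof of Theorem 3

We couple the test patch of each class with a patch that is independent of $\theta$ and has the same law for all classes. The order of the test patches and any randomness used in prediction are included in $\theta$.

*Decomposition.* Fix $k$, and write $q=n_k$ and $A=A_k$. Let $Z\in\mathbb R^{p\times q}$ contain the training latents of class $k$, and let $U$ be an orthonormal basis of its range. Put
$$G=\sqrt d\,AU,\qquad G_\perp=\sqrt d\,A(I-UU^\top).$$
Given $Z$, the matrix $G$ is standard Gaussian, and $G_\perp$ is independent of $(G,\mathcal S,\theta,w^\circ)$.

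For Statement 2, put $v_0=Z\beta/\|Z\beta\|$ and $L'=L+1/(1+L)$. If $\beta=0$, let $v_0$ be the first column of $U$. For now, draw the test latent $\zeta$ conditioned on $\langle v_0,\zeta\rangle\ge L'$. For Statement 1, draw it without conditioning and set $L=\chi=0$.

With $z=U^\top\zeta$ and $\nu=\|\zeta-Uz\|$, the test patch satisfies
$$\sqrt d\,\xi=Gz+\nu g.$$
Here $g\sim\gamma_d$, and $\nu^2$ is chi-squared with $p-q$ degrees of freedom. They are independent of each other and of $(Z,G,\mathcal S,\theta,w^\circ,z)$.

*Coupling.* By Lemma 1(3), $U^\top Z$ has condition number at most 2 with probability at least $0.999$. Apply Lemma 8 given such a $Z$, treating the other classes as internal randomness of the learner. For other $Z$, take $G'$ independent. In both cases draw $G'$ given $(Z,G,\theta)$ with fresh randomness.

Given $(Z,G,G',\theta,w^\circ)$, we have $\mathbb Ezz^\top\preceq O((1+L)^2)I$. Markov's inequality shows that, with probability at least $0.997$,
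$$\|(G-G')z\|\lesssim\mu(1+L)\sqrt q.\tag{14}$$

The conditional law of $\|z\|$ does not depend on $v_0$. Hence $G'$ is standard Gaussian given $\mathcal F=(Z,\theta,\|z\|)$. Put $\hat z=z/\|z\|$.

If $\chi=0$, then $\hat z$ is independent of $G'$ given $\mathcal F$, and we set $g'=G'\hat z$.

If $\chi=1$, the conditional density of $z$ with respect to $\gamma_q$ is at most $1/\bar\Phi(L')$. By the chain rule, the divergence $\mathcal J$ of $(G',\hat z)$ given $\mathcal F$ has mean at most $\log(1/\bar\Phi(L'))\lesssim(1+L)^2$. We use the coupling from Lemma 9, given $\mathcal F$.

In both cases we obtain $g'$, standard Gaussian given $\mathcal F$, with
$$\mathbb E\|G'\hat z-g'\|\lesssim\chi\min\{\sqrt q,1+L\}.$$
Each of the bounds $\|z\|\lesssim\sqrt q+1+L$ and $\nu\ge\sqrt p/2$ holds with probability at least $0.999$. Combining these with (14) and Markov's inequality, the vector $h=(Gz-\|z\|g')/\nu$ satisfies
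$$\|h\|\le h_*:=O\big((\mu+\chi)(1+L)\sqrt{q/p}\big)$$
on an event $\mathcal G$ of probability at least $0.99$. None of these constructions involves $g$.

Now compare
$$\xi^*=\frac{\|z\|g'+\nu g}{\sqrt d},\qquad\xi=\frac{\|z\|g'+\nu(g+h)}{\sqrt d}.$$
Given $(\mathcal F,\nu)$, the patch $\xi^*$ has law $\mathcal N(0,\|\zeta\|^2I/d)$. The norm $\|\zeta\|$ is independent of $\theta$, and its law does not depend on $k$. Thus $(\theta,\xi^*)$ has the same law for every class, and the numbers $P_k=\mathbb P[\theta(\xi^*)=k]$ sum to at most 1.

*Statement 1.* Condition on all the constructed variables other than $g$. Shifting $g$ by $h$ changes its law by at most $\|h\|$ in total variation. Here $h_*\lesssim\mu\sqrt{n/p}$, so $h_*\le0.01$. Hence $\mathbb P[\theta(\xi)\ne k]\ge1-P_k-0.02$. Average over $k$.

*Statement 2.* Every class except at most one has $P_k\le1/2$. Fix such a class. Intersect $\mathcal G$ with the assumed event for $w'$, so that $\mathbb P[\mathcal G]\ge0.98$.

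By Cauchy–Schwarz, $\mathbb P[g+h\in\mathcal E]\ge e^{-\|h\|^2}\,\mathbb P[g\in\mathcal E]^2$ for fixed $h$ and $\mathcal E$. Applying this conditionally and then using Jensen's inequality gives
$$\mathbb P[\theta(\xi)\ne k,\ \mathcal G]\ge e^{-h_*^2}\,\mathbb P[\theta(\xi^*)\ne k,\ \mathcal G]^2\ge0.23\,e^{-h_*^2}.\tag{15}$$

It remains to pass from $v_0$ to the true tail direction $v$. Since $G^\top w'=0$,
$$A^\top w^\circ-Z\beta=(A^\top A-I)Z\beta+d^{-1/2}G_\perp^\top w'.$$
By Lemma 1, outside an event of probability $O(e^{-p^2/2})$,
$$\|A^\top A-I\|\lesssim p/\sqrt d,\qquad\|G_\perp^\top w'\|\le2p\|w'\|,\qquad\|\zeta\|\lesssim p.$$
On $\mathcal G$ these bounds give $\|v-v_0\|\lesssim p^2/\sqrt d\le p^{-2}$. Thus $|\langle v-v_0,\zeta\rangle|=O(1/p)\le1/(1+L)$, and so $\langle v,\zeta\rangle\ge L$.

On the intersection of the two half-spaces, the true tail density is $\bar\Phi(L')/\bar\Phi(L)$ times the density used above. This ratio is at least $e^{-2}$ by Lemma 1(5). With (15),
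$$\mathbb E\,\mathcal L_{\mathcal T_k}(\theta)\ge e^{-2}\big(0.23\,e^{-h_*^2}-O(e^{-p^2/2})\big).$$
Finally, $h_*^2\lesssim1+(\mu^2+\chi)n_kL^2/p\lesssim p$ and $p\ge c_1$. The subtracted term is therefore at most half of the first, which proves the claim. ∎
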